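\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ee}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\op}{o_{\mathsf{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Specification Tests for the Error Law in High-Dimensional\\
Vector Multiplicative Error Models without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests for the error distribution in a vector multiplicative error model whose dimension $d$ may be far larger than the length $T$ of the series. The coefficients are non-negative and the observations have a bounded $p$-th moment. Sparsity, mixing and identifiability are not assumed. For $p>2$, the Laplace transform of a fixed group of errors can be recovered as accurately as from the errors themselves, up to a small log-normal factor, and this factor cannot be removed. The two standard specifications therefore behave differently. Log-normality can be tested with the same null limit and local power as for observed errors. For $2<p\le5/2$, this is possible if and only if $\log d=o(T^{(p-2)/(2p-2)})$. For the Gamma hypothesis, the minimax separation rate is $(T^{-1}\log d)^{1-1/\min(p,2)}$ once $d$ exceeds a power of $T$. This rate is attained, for any null family, by residuals computable in polynomial time.
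\end{abstract}

\section{Introduction}

A vector multiplicative error model (vMEM) describes a vector of volatilities, volumes or durations as the componentwise product of its conditional mean and a non-negative error \citep{Engle,Cip06}. Probability forecasts from the model depend on the error distribution, for which the Gamma and the log-normal families are the usual choices. The purpose of the vector form is to allow spillovers between components. With $d$ components there are at least $d^2$ possible spillovers, so a large system can have more parameters than recorded values.

Tests for the error distribution are available when the number of parameters is fixed; see \citet{KL} and \citet{MMO} for univariate models and \citet{HJM} for multivariate GARCH. For the vMEM, \citet{HM} compare the empirical Laplace transform (LT) of the residuals with the LT of the null family. Their theory requires a $\sqrt T$-consistent, asymptotically linear estimator of all parameters. Existing theory for high-dimensional volatility models concerns estimation and relies on structure such as sparsity; see \citet{CLZ} and the references there. We know of no result on testing the error law in a large vMEM with unrestricted spillovers.

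This paper shows that the error law can be tested even when the spillovers are too numerous to be detected, and it determines the cost of not knowing them. Suppose that the observations have a bounded $p$-th moment. For $p>2$ we construct residuals whose empirical LT behaves, up to $\op(T^{-1/2})$, like that of the true errors multiplied by a small log-normal factor. The log-normal family absorbs this factor, so it can be tested without any loss. For $2<p\le5/2$ we find the exact dimension up to which this is possible. The Gamma family does not absorb the factor, and every test of it loses $\sqrt{\log d}$ in the separation rate. For $p<2$ the loss is a power of $T$. In both cases a simple recursive filter attains the best rate.

Several known ideas are used. Sign constraints can replace a penalty in linear regression \citep{SH}. The prediction rate $(T^{-1}\log d)^{1/2}$ over $\ell_1$-balls is classical \citep{JN,RWY}, as are Maurey's sampling argument \citep{Pisier} and the exponent $1-1/p$ in stochastic optimization \citep{NY}. A second-order bias of the residual distribution in linear models of growing dimension was described by \citet{Mammen}. Our first filter is related to the Prod and Soft-Bayes algorithms \citep{CMS,OLL}, with a mixture of step sizes as in \citet{KE}. The second uses defensive forecasting \citep{VTS}. The lower bounds hide a random set of regressors, as \citet{ITV} and \citet{VG} do in Gaussian regression.

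The model and the hypothesis are stated in Section~\ref{sec:model}. Section~\ref{sec:test} gives the test for a general null family. Section~\ref{sec:ref} contains the expansion with the log-normal factor and the resulting test. The matching lower bounds are in Section~\ref{sec:low}, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{The model and the null hypothesis}\label{sec:model}

We observe non-negative $d$-dimensional vectors $x_1,\dots,x_T$, adapted to a filtration $\{\F_t\}$, such that
\begin{equation}\label{model}
x_t=\mu_t\odot\eps_t,\qquad \mu_t=\alpha_0+\sum_{l=1}^{t-1}\Psi_l\,x_{t-l}+\zeta_t .
\end{equation}
Here $\odot$ is the componentwise product. The errors $\eps_t$ have a common law on $[0,\infty)^d$ with $\Ee\eps_{t,j}=1$, and $\eps_t$ is independent of $\F_{t-1}$. The vector $\alpha_0$ and the matrices $\Psi_l$ are non-random and have non-negative entries. The term $\zeta_t\ge0$ is $\F_{t-1}$-measurable and represents the unobserved past. Write $\|Y\|_p=(\Ee|Y|^p)^{1/p}$. For $p>1$ and $R\ge1$, let $\M(p,R)$ be the class of models \eqref{model} that satisfy the following assumptions.
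\begin{itemize}
\item[A1] $\mu_{t,j}\ge1$ for all $t$ and $j$.
\item[A2] $\|x_{t,j}\|_p\le R$ for all $t$ and $j$.
\item[A3] $\sum_{t=1}^T\|\zeta_{t,j}\|_p\le R$ for all $j$.
\end{itemize}
Assumption A1 means that a positive lower bound for each conditional mean is known and is taken as the unit. To illustrate A3, consider a stationary vMEM(1,1) with $\mu_t=\omega+Ax_{t-1}+B\mu_{t-1}$. It has the form \eqref{model} with $\Psi_l=B^{l-1}A$ and $\zeta_t\le B^{t-1}\mu_1$. If the row sums of $B$ are at most $b<1$, then A2 implies A3 with the constant $R/(1-b)$. The dimension, the coefficients and the error law may all depend on $T$.

Each equation of \eqref{model} has the same regressors, namely the constant $1$ and the variables $x_{t-l,i}\mathbf 1[l<t]$ for $l<T$ and $i\le d$. Denote them by $z_{t,k}$. There are at most $dT$ of them, and the $j$-th equation reads $\mu_{t,j}=\sum_kw_kz_{t,k}+\zeta_{t,j}$ with $w_k\ge0$. Since $\Ee z_{T,k}\ge1$ for every $k$,
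\begin{equation}\label{l1}
\sum_k w_k\le\Ee\mu_{T,j}\le R .
\end{equation}
This bound takes the place of sparsity. Also, $\|x_{t,j}\|_p=\|\mu_{t,j}\|_p\|\eps_{t,j}\|_p$ and both factors are at least one, so both are at most $R$.

Let $L(u)=\Ee\,\e^{-u^\top\eps_t}$, and let $L_G$ be the LT of a law $G$. Given a family $\G$, we test
\[
\mathcal H_0:\ \text{the law of }\eps_t\text{ belongs to }\G .
\]
For a probability measure $W$ on $[0,\infty)^d$, put
\[
\|f\|_W^2=\int f^2\,\dd W,\qquad D_W(f,\G)=\inf_{G\in\G}\|f-L_G\|_W .
\]
A hypothesis about the components in a set $J$ corresponds to a weight $W$ with $u_j=0$ for $j\notin J$. In that case $L$, $W$ and $\G$ refer to these components, and the law of the remaining ones is unspecified.

Throughout, $T\ge3$ and $\ell=\log(dT)\le T$. The two rates that appear below are
\begin{equation}\label{rates}
\delta_T=(\ell/T)^{1-1/\min(p,2)},\qquad \gamma_T=(\ell/T)^{1-1/p}.
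\end{equation}

\section{Test statistic}\label{sec:test}

The residuals are computed recursively, one equation at a time. Fix $j$. For every regressor $k$ and every $n=0,1,\dots,\lceil2\log_2(dT)\rceil$, put $y_{t,i}=2^{-n}z_{t,k}$, where $i=(k,n)$. Let $N$ be the number of pairs $i$, and start from the weights $v_{1,i}=1/N$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\widehat\mu_{t,j}$ be the smallest $m\ge1/2$ such that
\begin{equation}\label{root}
\sum_i v_{t,i}\,\frac{y_{t,i}}{m+y_{t,i}}\le1 .
\end{equation}
\item Put $\widehat\eps_{t,j}=x_{t,j}/\widehat\mu_{t,j}$ and
\begin{equation}\label{update}
v_{t+1,i}=v_{t,i}\,\frac{\widehat\mu_{t,j}+y_{t,i}\,\widehat\eps_{t,j}}{\widehat\mu_{t,j}+y_{t,i}} .
\end{equation}
\end{enumerate}
When the $y_{t,i}$ are small, \eqref{root} gives approximately the linear forecast $\sum_iv_{t,i}y_{t,i}$, and \eqref{update} is a multiplicative gradient step for the exponential quasi-likelihood. The denominators limit the influence of a single large regressor. The recursion does not use $p$, $R$ or the order of the model.

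The test statistic is
\[
S_{T,W}=T\,D_W^2(\widehat L_T,\G),\qquad \widehat L_T(u)=\frac1T\sum_{t=1}^T\e^{-u^\top\widehat\eps_t}.
\]

\subsection{Choice of the weight and computation}

Each step of the filter requires one monotone scalar root search and $N=O(dT\ell)$ updates. The weight enters the bounds only through
\[
\Lambda_W=\Bigl\|\sum_{j}u_j\Bigr\|_W\quad\text{if }p\ge2,\qquad
\Lambda_W=\sum_{j}\|u_j\|_W\quad\text{if }p<2 .
\]
For a fixed set $J$, this quantity does not depend on $d$. For a joint test of all components with $p\ge2$, one may use the product Gamma weight of \citet{HM} with shape $1/d$ and unit scale. Then $\Lambda_W=\sqrt2$ in every dimension, and $\int\e^{-u^\top x}\dd W(u)=\prod_j(1+x_j)^{-1/d}$.

\subsection{Level and power}

\begin{theorem}\label{th1}
Let $p>1$. There is a constant $C_0=C_0(p,R)$ such that, for every $W$ and every model in $\M(p,R)$,
\[
\Ee\|\widehat L_T-L\|_W\le C_0(1+\Lambda_W)\,\delta_T .
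\]
Let $\G$ be any family, let $\alpha\in(0,1)$, and put $c_\alpha=C_0(1+\Lambda_W)/\alpha$. The test that rejects when $S_{T,W}>Tc_\alpha^2\delta_T^2$ has size at most $\alpha$. Its power is at least $1-\alpha$ whenever $D_W(L,\G)>2c_\alpha\delta_T$.
\end{theorem}

In particular, a consistent test exists whenever $\log d=o(T)$ and $\Lambda_W$ is bounded. The error law need not have a density and may have atoms at zero.

\begin{remark}
Suppose that $\G=\{G\}$ and that $L_G$ is replaced by the empirical LT of an artificial sample of size $S$ from $G$, as in \citet{HM}. The expected change in the distance is at most $S^{-1/2}$. Hence the rate is preserved for $S\ge\delta_T^{-2}$, and in particular for $S=T$.
\end{remark}

\section{Test statistic based on refined residuals}\label{sec:ref}

Theorem~\ref{th1} rests on the average squared relative error of the forecasts, which is of order $\delta_T$. To reach the parametric rate, we construct forecasts whose average \emph{cubed} error is $\op(T^{-1/2})$. Only the mean and the covariance of the forecast errors then affect the LT.

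In this section $2<p\le5/2$. A model with more moments also belongs to $\M(5/2,R)$. The set $J$ of tested components has a fixed size, while each of its equations may involve all $d$ series. We assume that
\begin{equation}\label{dim}
\sqrt T\gamma_T\to0,\qquad\text{that is,}\qquad \log d=o\bigl(T^{(p-2)/(2p-2)}\bigr).
\end{equation}
For $p=5/2$ this reads $\log d=o(T^{1/6})$. Choose $\tau=\tau_T\to\infty$ with $\tau\ge1$ and $\tau^3\sqrt T\gamma_T\to0$. If $d$ grows polynomially in $T$, then $\tau=\log T$ is suitable for every $p$. Put
\[
\psi(s)=\min(s,\tau)-1,\qquad g(s)=\operatorname{sign}(s-1)\min\{(s-1)^2,1\}.
\]

A \emph{candidate} is a list $f=(M,k_1,\dots,k_n)$, where $1\le M\le T$ and $0\le n\le T$ are integers and the $k_i$ are indices of regressors. Its forecast and its initial weight are
\[
f_t=\max\Bigl\{\frac12,\ \frac1M\sum_{i=1}^nz_{t,k_i}\Bigr\},\qquad K_0(f)=\frac{(dT)^{-n}}{2T^2}.
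\]
The initial weights sum to at most one. Fix $j\in J$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\widetilde\mu_{t,j}$ be the smallest $m\ge1/2$ such that $\sum_fK_{t-1}(f)\,g(f_t/m)=0$.
\item Put $\widetilde\eps_{t,j}=x_{t,j}/\widetilde\mu_{t,j}$ and
\[
K_t(f)=K_{t-1}(f)\Bigl[1+\frac{g(f_t/\widetilde\mu_{t,j})\,\psi(\widetilde\eps_{t,j})}{8\tau^2}\Bigr].
\]
\end{enumerate}
The root exists because the sum is continuous in $m$, non-negative at $1/2$ and non-positive at $\max_ff_t$.

Let $\widetilde L_T$ be the empirical LT of these residuals, and let $L_T$ be that of the true errors. For a vector $a$ and a covariance matrix $\Sigma$, define
\[
L^{a,\Sigma}(u)=\int L(u\odot\e^{\xi})\,N(a,\Sigma)(\dd\xi),
\]
where $\e^\xi$ is taken componentwise. This is the LT of the error multiplied by an independent log-normal vector.

\begin{theorem}\label{th2}
Assume \eqref{dim}. For any sequence of models in $\M(p,R)$ and any $W$, there are random vectors $a_T=\op(1)$ and random covariance matrices $\Sigma_T=\op(1)$ such that
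\[
\bigl\|\sqrt T\,(\widetilde L_T-L^{a_T,\Sigma_T})-\sqrt T\,(L_T-L)\bigr\|_W=\op(1).
\]
\end{theorem}

Now let $\G$ be the family of all $|J|$-variate log-normal laws, with unrestricted means and possibly singular covariance matrices. Define
\[
\widetilde S_{T,W}=T\,D_W^2(\widetilde L_T,\G),\qquad S^\circ_{T,W}=T\,D_W^2(L_T,\G).
\]
The second statistic would be available only if the errors were observed. Write $\TV$ for the total variation distance.

\begin{theorem}\label{th3}
Assume \eqref{dim}, and let $W$ have a positive density on $(0,\infty)^{|J|}$. Consider models in $\M(p,R)$, and let $F_T$ be the law of the tested errors.
\begin{itemize}
\item[(a)] If $\TV(F_T,G_0)=O(T^{-1/2})$ for a fixed non-singular log-normal law $G_0$, then
\[
\widetilde S_{T,W}-S^\circ_{T,W}=\op(1).
\]
\item[(b)] If $F_T=G_0$, then $\widetilde S_{T,W}$ converges in distribution to $\|\Pi\mathbb G\|_W^2$. Here $\mathbb G$ is a centred Gaussian process with covariance $L(u+s)-L(u)L(s)$, and $\Pi$ is the projection in $L^2(W)$ onto the orthogonal complement of the derivatives of $L_G$ with respect to the parameters at $G_0$.
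\item[(c)] If $F_T$ is a fixed law outside $\G$, then $\widetilde S_{T,W}/T\to D_W^2(L,\G)>0$ in probability.
\end{itemize}
\end{theorem}

The limit in (b) does not involve the dynamics or $d$, and it depends continuously on the parameters of $G_0$. The minimum distance fit estimates these parameters consistently (see the proof of Lemma~\ref{lem3}). Using the quantile of the limit law at the fitted parameters thus gives a test of asymptotically exact level, with no refitting of the time series. By (a), its local power equals that of the test based on the true errors.

\section{Lower bounds}\label{sec:low}

The preceding results cannot be improved even if only the first component is tested. Let $J=\{1\}$, and let $W$ have a positive density on $(0,\infty)$. We call a sequence $\varrho_T$ \emph{undetectable} if there are $c>0$ and models in $\M(p,R)$ with $D_W(L,\G)\ge c\varrho_T$ for large $T$, against which the power of every test exceeds its size by at most $o(1)$. The size is the supremum of the rejection probability over the null models in $\M(p,R)$.

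\begin{theorem}\label{th4}
Let $p>1$, and let $R$ exceed a constant that depends only on $p$. In (a) and (b), assume that $T^{2/\min(p,2)+\eta}\le d\le\exp(T^{1-\eta})$ for some $\eta>0$.
\begin{itemize}
\item[(a)] For the Gamma family, $\delta_T$ is undetectable. If $p\ge2$, this remains true when the size is taken only over models whose $d$ errors are independent and exponential.
\item[(b)] For the log-normal family, $\gamma_T$ is undetectable.
\item[(c)] If $p>2$ and $\liminf\sqrt T\gamma_T>0$, then $T^{-1/2}$ is undetectable for the log-normal family. The alternatives can be chosen so that $\TV(F_T,G_0)=O(T^{-1/2})$ and the test based on $S^\circ_{T,W}$ has limiting power strictly above its level.
\end{itemize}
\end{theorem}

All the models used in the proof are strictly stationary and have only one lag. By Theorem~\ref{th1} and part (a), $\delta_T$ is the minimax separation rate for the Gamma hypothesis, including the logarithm. Part (a) also shows that no estimator of $L$ is uniformly $\sqrt T$-consistent in this range of $d$, however many moments exist. The log-normal factor in Theorem~\ref{th2} therefore cannot be omitted. By Theorem~\ref{th3} and part (c), applied along a subsequence, condition \eqref{dim} is necessary and sufficient for testing log-normality without loss when $2<p\le5/2$.

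\section{Conclusion}\label{sec:con}

Non-negative coefficients and a moment bound suffice for testing the error law of a very large vMEM. When $p>2$, the spillovers that cannot be learned act on the Laplace transform as a small log-normal factor. This costs nothing for the log-normal hypothesis and exactly $\sqrt{\log d}$ for the Gamma hypothesis.

The results have three limitations. The critical value in Theorem~\ref{th1} is conservative and depends on $p$ and $R$. The residuals of Section~\ref{sec:ref} use exponentially many candidates, and we do not know whether Theorem~\ref{th2} holds for a polynomial-time method. For $p>5/2$, the critical order of $\log d$ for the log-normal hypothesis is only shown to lie between $T^{1/6}$ and $T^{(p-2)/(2p-2)}$.

\section*{Appendix: Proofs}

The letter $C$ denotes constants that depend at most on $p$, $R$ and $|J|$. We use two standard inequalities. For martingale differences $\xi_t$ and $1\le p\le2$ \citep{BE},
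\begin{equation}\label{vbe}
\Ee\Bigl|\sum_t\xi_t\Bigr|^p\le2\sum_t\Ee|\xi_t|^p .
\end{equation}
For independent centred variables $\xi_i$ \citep{Rosenthal},
\begin{equation}\label{ros}
\Ee\Bigl|\sum_i\xi_i\Bigr|^3\le C\Bigl(\sum_i\Ee\xi_i^2\Bigr)^{3/2}+C\sum_i\Ee|\xi_i|^3 .
\end{equation}
The first two lemmas concern one equation, and the index $j$ is omitted.

\begin{lemma}\label{lem1}
Let $1<p\le2$. Put $r_t=\mu_t/\widehat\mu_t$, $h(r)=\min\{(r-1)^2,r+1\}$ and
\[
X=\frac1T\Bigl|\sum_t(r_t-1)\Bigr|+\frac1T\sum_th(r_t).
\]
There is an event $E$ such that $\Pp(E^c)\le C/(dT)$ and $\|X\mathbf 1_E\|_p\le C\delta_T$.
\end{lemma}

\begin{proof}
Let $b_t\in(0,1]$ be the left side of \eqref{root} at $m=\widehat\mu_t$. If $b_t<1$, then $\widehat\mu_t=1/2$ and hence $r_t\ge2$. By \eqref{update}, the total weight $V=\sum_iv_{T+1,i}$ satisfies
\begin{equation}\label{mass}
V-1=\sum_tb_t(r_t\eps_t-1).
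\end{equation}

Fix one of the scales $M=2^n$. Put $a_{t,k}=z_{t,k}/(M\widehat\mu_t)$ and $\rho_t=\min(r_t,3)$. Since $s-s^p\le\log(1+s)\le s$ for $s\ge0$,
\[
\log\frac{v_{t+1,(k,n)}}{v_{t,(k,n)}}\ge\log(1+a_{t,k}\rho_t\eps_t)-a_{t,k}
\ge a_{t,k}(\rho_t\eps_t-1)-(3a_{t,k}\eps_t)^p .
\]
Multiply by $Mw_k$ and sum over $k$ and $t$. As $\sum_kMw_ka_{t,k}=r_t-\zeta_t/\widehat\mu_t$ and $\widehat\mu_t\ge1/2$, we obtain
\begin{equation}\label{pot}
\sum_kMw_k\log(Nv_{T+1,(k,n)})\ge\sum_tr_t(\rho_t\eps_t-1)-6\sum_t\zeta_t\eps_t-36M^{1-p}TY^p,
\end{equation}
where $Y^p=T^{-1}\sum_t\eps_t^p\sum_kw_kz_{t,k}^p$. With $m=M\sum_kw_k\le MR$, the left side of \eqref{pot} is at most
\[
m\log(NV)\le V/2+m\log(2Nm)\le V/2+CM\ell .
\]
Moreover, $h(r_t)=r_t(\rho_t-1)-(r_t-1)$ and $b_t(r_t-1)\le r_t-1$. Therefore
\[
r_t(\rho_t\eps_t-1)-b_t(r_t\eps_t-1)\ge h(r_t)+\xi_t,\qquad \xi_t=r_t(\rho_t-b_t)(\eps_t-1).
\]
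Subtracting \eqref{mass} from \eqref{pot} now gives
\begin{equation}\label{path}
\sum_th(r_t)+\frac V2\le1+CM\ell+36M^{1-p}TY^p+6\sum_t\zeta_t\eps_t+\Bigl|\sum_t\xi_t\Bigr| .
\end{equation}
This holds on every path for all scales $M$ simultaneously, and $\xi_t$ does not depend on $M$.

By \eqref{l1}, $\Ee Y^p\le R^{2p+1}$, so the event $E=\{Y\le dT\}$ has the required probability. On $E$, the number $M_0=\max(1,Y)(T/\ell)^{1/p}$ lies in $[1,(dT)^2]$, and we choose the scale $M\in[M_0,2M_0)$. The two terms in \eqref{path} that contain $M$ are then at most $C\max(1,Y)T\delta_T$. By A3, $\|\sum_t\zeta_t\eps_t\|_p\le R^2$. Since $\|r_t(\eps_t-1)\|_p\le4R$, inequality \eqref{vbe} gives $\|\sum_t\xi_t\|_p\le CT^{1/p}\le CT\delta_T$. Hence the left side of \eqref{path}, restricted to $E$, has $L^p$-norm at most $CT\delta_T$.

Finally, $r-1\le h(r)$ for $r\ge2$, so \eqref{mass} implies
\[
\Bigl|\sum_t(r_t-1)\Bigr|\le1+V+\Bigl|\sum_tb_tr_t(\eps_t-1)\Bigr|+\sum_th(r_t).
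\]
The martingale term is again bounded by \eqref{vbe}.
\end{proof}

\begin{lemma}\label{lem2}
In the setting of Section~\ref{sec:ref}, let $\phi(s)=\min(|s-1|^3,1)$. There are constants $c=c_T\to1$ such that, for large $T$, the ratios $r_t=\mu_t/(c\widetilde\mu_t)$ satisfy
\[
\frac1T\sum_t\Ee\phi(r_t)\le C\tau^3\gamma_T .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the constant $c$.} For $a>0$ we have $a-a^pR^p\tau^{1-p}\le\Ee\min(a\eps_t,\tau)\le a$. For large $T$, there is thus $c\in[1,2]$, tending to one, such that $H(s)=\Ee\psi(sc\eps_t)$ satisfies $H(1)=0$ and $H(2)\ge1/2$. The function $H$ is concave and non-decreasing, so
\begin{equation}\label{gH}
g(s)H(s)\ge\phi(s)/2\qquad\text{for all }s>0 .
\end{equation}
The map $y\mapsto\psi(\e^y)$ is $\tau$-Lipschitz and its range has length $\tau$. Hence
\begin{equation}\label{Hlip}
|H(s)-H(r)|\le\tau\min\{1,|\log(s/r)|\}\le2\tau\,\phi(s/r)^{1/3}.
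\end{equation}

\emph{Step 2: a good candidate.} Put $\nu_t=\mu_t/c\ge1/2$, $M=\lceil(T/\ell)^{1/p}\rceil$ and $n=\lceil RM\rceil$, so that $n\le T$ for large $T$. Make $n$ independent draws, independently of the data. Each draw selects the regressor $k$ with probability $Mw_k/(cn)$, and nothing with the remaining probability. This is possible by \eqref{l1}. Together with $M$, the selected regressors form a random candidate $f$.

Fix $t$ and write $\Ee^*$ for the expectation over the draws. Let $Y_i=z_{t,k_i}/(M\nu_t)$, with $Y_i=0$ for an empty draw. Then
\[
\sum_i\Ee^*Y_i=1-\zeta_t/\mu_t\le1,\qquad
A:=\sum_i\Ee^*Y_i^p\le2^pM^{1-p}\sum_kw_kz_{t,k}^p .
\]
We claim that
\begin{equation}\label{maurey}
\Ee^*\min\Bigl\{1,\Bigl|\sum_i(Y_i-\Ee^*Y_i)\Bigr|^3\Bigr\}\le CA .
\end{equation}
We may assume $A\le1$. Let $Y_i'=Y_i\mathbf 1[Y_i\le1]$. The probability that $Y_i\ne Y_i'$ for some $i$ is at most $A$, and so are $\sum_i\Ee^*(Y_i-Y_i')$ and $\sum_i\Ee^*(Y_i')^3$. By H\"older's inequality,
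\[
\sum_i\Ee^*Y_i^2\le\Bigl(\sum_i\Ee^*Y_i\Bigr)^{(p-2)/(p-1)}A^{1/(p-1)}\le A^{2/3},
\]
because $p\le5/2$. Applying \eqref{ros} to the variables $Y_i'-\Ee^*Y_i'$ proves \eqref{maurey}.

Taking the maximum with $1/2$ does not move a forecast away from $\nu_t$. Hence $\Ee^*\phi(f_t/\nu_t)\le C(A+\zeta_t)$. Sum over $t$ and take the expectation over the data. By Fubini's theorem, some non-random candidate $f$ satisfies
\begin{equation}\label{good}
\sum_t\Ee\phi(f_t/\nu_t)\le C(TM^{1-p}+1)\le CT\gamma_T,\qquad
\log\frac1{K_0(f)}\le CM\ell\le CT\gamma_T .
\end{equation}

\emph{Step 3: comparison with this candidate.} By the choice of $\widetilde\mu_t$, the total weight of all candidates does not change with $t$. The weights are positive, so $K_T(f)\le1$. Put $s_t=f_t/\widetilde\mu_t$. Use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $|\psi|\le\tau$, $g^2\le\phi$ and $\Ee[\psi(\widetilde\eps_t)\mid\F_{t-1}]=H(r_t)$. This gives
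\[
\sum_t\Ee\bigl[g(s_t)H(r_t)-\phi(s_t)/8\bigr]\le8\tau^2\log\frac1{K_0(f)} .
\]
For $a,b\ge0$ we have $2\tau a^2b\le a^3/8+512\tau^3b^3$. Since $|g|=\phi^{2/3}$ and $s_t/r_t=f_t/\nu_t$, it follows from \eqref{gH} and \eqref{Hlip} that
\[
g(s_t)H(r_t)\ge\tfrac38\,\phi(s_t)-512\tau^3\phi(f_t/\nu_t).
\]
With \eqref{good}, we get $\sum_t\Ee\phi(s_t)\le C\tau^3T\gamma_T$. Finally, $\phi(s)^{1/3}$ is comparable to $\min(1,|\log s|)$, so $\phi(r_t)\le C\phi(s_t)+C\phi(f_t/\nu_t)$.
\end{proof}

\begin{lemma}\label{lem3}
Let $\G=\{G_\theta\}$ be the two-parameter Gamma family or the $|J|$-variate log-normal family, and write $L_\theta$ for the LT of $G_\theta$. Let $W$ have a positive density, let $G_{\theta_0}$ be non-singular, and let $\Pi$ be the projection onto the orthogonal complement of the derivatives of $L_\theta$ at $\theta_0$. If $\theta_n\to\theta_0$, $0<\lambda_n\to0$ and $\|q_n\|_W$ is bounded, then
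\[
D_W(L_{\theta_n}+\lambda_nq_n,\G)=\lambda_n\|\Pi q_n\|_W+o(\lambda_n).
\]
\end{lemma}

\begin{proof}
This is the usual minimum distance argument \citep{Pollard}. Both families are exponential families, so $\theta\mapsto L_\theta$ is continuously differentiable in the supremum norm near $\theta_0$. The components of its derivative $\dot L$ at $\theta_0$ are the LTs of the scores multiplied by $\dd G_{\theta_0}$. They are linearly independent by the uniqueness theorem for LTs.

Let $\theta_n'$ attain the distance up to $o(\lambda_n)$. Then $\|L_{\theta_n'}-L_{\theta_n}\|_W=O(\lambda_n)$. Every subsequence therefore has a further subsequence along which $L_{\theta_n'}\to L_{\theta_0}$ almost everywhere, and by monotonicity everywhere on the open orthant. By the continuity theorem, $G_{\theta_n'}$ converges weakly to $G_{\theta_0}$, so $\theta_n'\to\theta_0$. Consequently,
\[
L_{\theta_n'}-L_{\theta_n}=\dot L^\top(\theta_n'-\theta_n)+o(|\theta_n'-\theta_n|),
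\]
which forces $|\theta_n'-\theta_n|=O(\lambda_n)$. Applying $\Pi$ gives the lower bound. For the upper bound, use the parameter $\theta_n+\lambda_n\beta_n$, where $\dot L^\top\beta_n=q_n-\Pi q_n$.
\end{proof}

\begin{lemma}\label{lem4}
Let $\eps_1,\dots,\eps_T$ be independent scalar variables, either standard exponential or with $\log\eps_t\sim N(-1/2,1)$. Let $Z_{t,k}$, $0\le t\le T$, $2\le k\le d$, be i.i.d.\ and independent of them. Put $U_{t,k}=U(Z_{t,k})$ for a function $U$ with values in $[0,1/2]$. Let $c_0\ge1$ and $m\le(d-1)/2$. Draw $k_1,\dots,k_m$ from $\{2,\dots,d\}$ without replacement, and set
\[
x_t=\Bigl(c_0+\sum_{b=1}^mU_{t-1,k_b}\Bigr)\eps_t .
\]
Let $P$ be the joint law of $\{x_t\}$ and $\{Z_{t,k}\}$, and let $Q$ be the product of these two marginal laws. Then
\[
\TV(P,Q)\le m(d-1)^{-1/2}\exp(CT\,\Ee U_{0,2}^2).
\]
\end{lemma}

\begin{proof}
Let $P_b$ be the law obtained when the columns $k_1,\dots,k_b$ in the formula for $x_t$ are replaced by unobserved independent copies. Then $P_0=P$ and $P_m=Q$.

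To compare $P_{b-1}$ with $P_b$, condition on the first $b-1$ copies, on $k_{b+1},\dots,k_m$ and on the columns with these indices. The terms other than the $b$-th then add up to known numbers $c_t\ge1$. The index $k_b$ is uniform on the $n\ge(d-1)/2$ remaining columns. Let $f_\sigma$ be the density of $\sigma\eps_t$, and let $\bar f_t=\Ee f_{c_t+U}$, where $U$ stands for a copy of $U_{0,2}$. The conditional density of $P_{b-1}$ with respect to $P_b$ is
\[
\frac1n\sum_k\Gamma_k,\qquad \Gamma_k=\prod_{t=1}^T\frac{f_{c_t+U_{t-1,k}}(x_t)}{\bar f_t(x_t)},
\]
where $k$ runs over the remaining columns. Under $P_b$, given also $\{x_t\}$, the $\Gamma_k$ are independent with mean one. By the Cauchy--Schwarz inequality, the conditional total variation distance is at most $\frac12(\Ee\Gamma_k^2/n)^{1/2}$. After rescaling $x$ by $c_t$ in the $t$-th factor,
\[
\Ee\Gamma_k^2=\prod_t\Bigl(1+\int\frac{\operatorname{Var}f_{c_t+U}(x)}{\bar f_t(x)}\,\dd x\Bigr)
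\le\Bigl(1+\Ee U^2\int\frac{\sup_\sigma|\partial_\sigma f_\sigma(x)|^2}{\inf_\sigma f_\sigma(x)}\,\dd x\Bigr)^T,
\]
with $\sigma$ ranging over $[1,3/2]$. The last integral is finite. In the exponential case its integrand is at most $\frac32(1+x)^2\e^{-x/3}$. In the log-normal case, after the substitution $y=\log x$, it is at most $C\exp(-y^2/2+C|y|)$. Summing over $b$ completes the proof.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{th1}.}
We may assume $p\le2$. Let $r\in(0,\infty)^d$ and $s\in[0,\infty)^d$, and put $\bar s=\sum_js_j$. Then
\begin{equation}\label{taylor}
\Bigl|\e^{-s^\top r}-\e^{-\bar s}+\e^{-\bar s}\sum_js_j(r_j-1)\Bigr|\le4\sum_js_jh(r_j).
\end{equation}
Indeed, if $|r_j-1|>1/2$, replacing $r_j$ by $1$ changes the left side by at most $2s_j|r_j-1|\le4s_jh(r_j)$. If $|r_j-1|\le1/2$ for all $j$, Taylor's formula and the Cauchy--Schwarz inequality bound the left side by $\frac12\bar s\,\e^{-\bar s/2}\sum_js_j(r_j-1)^2$.

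Let $r_t$ be the vector with components $\mu_{t,j}/\widehat\mu_{t,j}$. It is $\F_{t-1}$-measurable, and $\widehat\eps_t=r_t\odot\eps_t$. Apply \eqref{taylor} with $s=u\odot\eps_t$, take conditional expectations and average over $t$. The coefficient $u_j\Ee[\eps_{t,j}\e^{-u^\top\eps_t}]$ of $r_{t,j}-1$ lies in $[0,u_j]$ and does not depend on $t$. Hence, with $X_j$ and $E_j$ from Lemma~\ref{lem1},
\[
\Bigl|\frac1T\sum_tL(u\odot r_t)-L(u)\Bigr|\le\min\Bigl\{1,\ 4\sum_ju_jX_j\Bigr\}.
\]
The complement of $\bigcap_jE_j$ has probability at most $C/T$. Furthermore,
\[
\Ee\Bigl\|\sum_ju_jX_j\mathbf 1_{E_j}\Bigr\|_W\le C\Lambda_W\delta_T .
\]
For $p<2$ this follows from the triangle inequality in $L^2(W)$. For $p=2$ it follows from Fubini's theorem and the triangle inequality in $L^2(\Pp)$. The remaining term $\widehat L_T(u)-T^{-1}\sum_tL(u\odot r_t)$ is an average of martingale differences bounded by one, so its expected norm is at most $T^{-1/2}\le\delta_T$. This proves the first assertion. The second follows from Markov's inequality and $|D_W(\widehat L_T,\G)-D_W(L,\G)|\le\|\widehat L_T-L\|_W$. \qed

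\medskip
\noindent\textit{Proof of Theorem~\ref{th2}.}
Collect the quantities of Lemma~\ref{lem2} for $j\in J$ into vectors $c$ and $r_t$, so that $\widetilde\eps_t=c\odot r_t\odot\eps_t$. The variable $\Delta=T^{-1}\sum_t\sum_j\phi(r_{t,j})$ satisfies $\Ee\Delta=o(T^{-1/2})$. Let $\omega_t$ be $\log r_t$ with each component clipped to $[-1,1]$. Then
\begin{equation}\label{omega}
\frac1T\sum_t\bigl(|\omega_t|^3+\mathbf 1[\omega_t\ne\log r_t]\bigr)\le C\Delta .
\end{equation}
Let $a_T$ and $\Sigma_T$ be the mean and the covariance matrix of the empirical distribution of the vectors $\log c+\omega_t$. Both are $\op(1)$.

The function $y\mapsto\exp(-\e^y)$ has bounded derivatives. Hence the derivatives of $\xi\mapsto L(u\odot\e^\xi)$ up to order three are bounded, uniformly in $u$ and in the error law. The empirical distribution above and $N(a_T,\Sigma_T)$ have the same first two moments. By \eqref{omega} and Jensen's inequality, the third absolute central moments of both are at most $C\Delta$. A Taylor expansion about $a_T$ and \eqref{omega} give
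\begin{equation}\label{lind}
\sup_u\Bigl|\frac1T\sum_tL(u\odot c\odot r_t)-L^{a_T,\Sigma_T}(u)\Bigr|\le C\Delta=\op(T^{-1/2}).
\end{equation}

Next, $q_t(u)=\e^{-u^\top\widetilde\eps_t}-\e^{-u^\top\eps_t}$ has conditional mean $L(u\odot c\odot r_t)-L(u)$ given $\F_{t-1}$, and $|q_t(u)|\le C(|\log c|+|\omega_t|)$. By the orthogonality of martingale differences,
\[
\Ee\Bigl\|\frac1{\sqrt T}\sum_t\bigl(q_t-\Ee[q_t\mid\F_{t-1}]\bigr)\Bigr\|_W^2\le C|\log c|^2+C(\Ee\Delta)^{2/3}\to0 .
\]
Since $\widetilde L_T-L_T=T^{-1}\sum_tq_t$, this and \eqref{lind} prove the theorem. \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{th3}.}
Parametrize $\G$ by the mean and the covariance matrix of the logarithm. Let $G_0=G_{\theta_0}$ and $\theta_T=\theta_0+(a_T,\Sigma_T)$, so that $L_{\theta_0}^{a_T,\Sigma_T}=L_{\theta_T}$. We have $|\e^{-(u\odot\e^\xi)^\top x}-\e^{-u^\top x}|\le C|\xi|$ for all $u$ and $x$. Integrating with respect to $F_T-G_0$ and $N(a_T,\Sigma_T)$ gives
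\[
\sup_u\bigl|(L^{a_T,\Sigma_T}-L_{\theta_T})-(L-L_{\theta_0})\bigr|\le\TV(F_T,G_0)\,\op(1)=\op(T^{-1/2}).
\]
By Theorem~\ref{th2}, therefore,
\[
\widetilde L_T=L_{\theta_T}+(L_T-L_{\theta_0})+\op(T^{-1/2})\qquad\text{in }L^2(W).
\]
The norm of $\sqrt T(L_T-L_{\theta_0})$ is bounded in probability. Lemma~\ref{lem3} holds for arbitrary sequences, hence uniformly over bounded $q_n$ and over $\theta_n$ in shrinking neighbourhoods of $\theta_0$. It shows that both $\widetilde S_{T,W}$ and $S^\circ_{T,W}$ equal $T\|\Pi(L_T-L_{\theta_0})\|_W^2+\op(1)$. This proves (a), and (b) follows from the central limit theorem in $L^2(W)$.

In (c), Theorem~\ref{th2} gives $\|\widetilde L_T-L\|_W=\op(1)$, which yields the limit. If $D_W(L,\G)$ were zero, then, as in Lemma~\ref{lem3}, the error law would be a weak limit of log-normal laws. Each of its margins has mean one and so charges a compact subset of $(0,\infty)$. The parameters of the approximating laws would thus be bounded, and the limit would belong to $\G$. \qed

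\medskip
\noindent\textit{Proof of Theorem~\ref{th4}.}
Let $G_0$ be the exponential or the log-normal law of Lemma~\ref{lem4}, according to the family tested, and let $L_0$ be its LT. In all models, $\mu_{t,k}=1$ and $x_{t,k}=Z_{t,k}$ for $k\ge2$, where the $Z_{t,k}$ are i.i.d.\ with mean one. In the null models, the first error has the law $G_0$, independently of the others, and
\[
\mu_{t,1}=1+w\sum_{b=1}^mZ_{t-1,k_b}
\]
for distinct indices $k_1,\dots,k_m$. In the alternative model, $\mu_{t,1}$ is the constant $1+wm$. Its first error is independent of the others and distributed as $\rho\eps$, where $\eps\sim G_0$ and $\rho$ is an independent copy of $(1+w\sum_bZ_{0,k_b})/(1+wm)$.

The average of the null laws over the indices and the alternative law have the form of $P$ and $Q$ in Lemma~\ref{lem4}. The power of any test exceeds its size by at most $\TV(P,Q)$. In both constructions below, $wm\le1$ and $\|Z_{t,k}\|_p$ is bounded, so all models belong to $\M(p,R)$. We show that $\TV(P,Q)\to0$ and that the alternative satisfies
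\begin{equation}\label{alt}
L=L_0+\lambda\kappa+o(\lambda)\quad\text{uniformly in }u,\qquad \Pi\kappa\ne0,
\end{equation}
for a fixed function $\kappa$ and a sequence $\lambda\to0$. By Lemma~\ref{lem3}, $D_W(L,\G)$ is then of exact order $\lambda$. Note that $\log d$ is of the same order as $\ell$ in all three parts. Below, $K$ is a large constant.

\emph{First construction: Gamma family, $p\ge2$.} Let $Z_{t,k}$ be standard exponential, $m=\lceil K(T/\log d)^{1/2}\rceil$ and $w=1/m$. Apply Lemma~\ref{lem4} with $c_0=1$ and $U(z)=\min(z/m,1/2)$. The truncation changes each of the two laws by at most $Tm\,\e^{-m/2}$, which tends to zero because $m\ge T^{\eta/2}$. We have $T\Ee U^2\le2K^{-2}\log d$, while $m(d-1)^{-1/2}=O(d^{-\eta'})$ for some $\eta'>0$ that does not depend on $K$. Hence $\TV(P,Q)\to0$ for large $K$.

Here $\rho\ge1/2$, $\operatorname{Var}\rho=1/(4m)$ and $\Ee|\rho-1|^3=O(m^{-3/2})$. A Taylor expansion of $L(u)=\Ee L_0(u\rho)$ gives the expansion in \eqref{alt} with $\lambda=1/m\asymp\delta_T$ and $\kappa(u)=u^2L_0''(u)/8$. This $\kappa$ is the LT of $\frac18(x^2-4x+2)\,\dd G_0(x)$. The Gamma scores lie in the span of $1$, $x$ and $\log x$, so $\Pi\kappa\ne0$ by the uniqueness theorem. This proves (a) for $p\ge2$.

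\emph{Second construction: either family, $p>1$.} Let $m=\lceil K(T/\log d)^{1/p}\rceil$, $\lambda=m^{1-p}\asymp\gamma_T$ and $w=1/(2m)$. Put
\[
Z_{t,k}=1-\frac\lambda2+\frac m2I_{t,k},
\]
where the $I_{t,k}$ are independent Bernoulli variables with mean $m^{-p}$. Then $\Ee Z_{t,k}=1$, $\|Z_{t,k}\|_p\le3/2$ and
\[
\mu_{t,1}=\frac32-\frac\lambda4+\frac14\sum_bI_{t-1,k_b}.
\]
Lemma~\ref{lem4} applies with $c_0=3/2-\lambda/4$ and $U_{t,k}=I_{t,k}/4$. Since $T\Ee U^2\le K^{-p}\log d$ and again $m(d-1)^{-1/2}=O(d^{-\eta'})$, we get $\TV(P,Q)\to0$ for large $K$.

Now $\rho=1+(B-\lambda)/6$, where $B$ is binomial with $\Pp(B=1)=\lambda+O(\lambda^2)$ and $\Pp(B\ge2)=O(\lambda^2)$. The expansion in \eqref{alt} therefore holds with
\[
\kappa(u)=L_0(7u/6)-L_0(u)-uL_0'(u)/6 .
\]
The last term is a derivative with respect to scale and is annihilated by $\Pi$. The first two terms form the LT of $(f_{7/6}/f_1-1)\,\dd G_0$. In the exponential case $f_{7/6}/f_1=\frac67\e^{x/7}$, which is not in the span of $1$, $x$ and $\log x$. In the log-normal case $f_{7/6}/f_1$ is a multiple of $x^{\log(7/6)}$, whereas the scores lie in the span of $1$, $\log x$ and $\log^2x$. In both cases $\Pi\kappa\ne0$. This proves (b), and also (a) for $p<2$.

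For (c), use the second construction with $m=\lceil KT^{1/(2p-2)}\rceil$. Then $\sqrt T\lambda\to K^{1-p}$ and $Tm^{-p}\le K^{-p}T^{(p-2)/(2p-2)}$. By assumption $T^{(p-2)/(2p-2)}=O(\log d)$, so again $\TV(P,Q)\to0$ for large $K$. The form of $\rho$ gives $\TV(F_T,G_0)=O(\lambda)$. As in the proof of Theorem~\ref{th3}, Lemma~\ref{lem3} and \eqref{alt} show that $S^\circ_{T,W}$ converges in distribution to $\|\Pi\mathbb G+K^{1-p}\Pi\kappa\|_W^2$. Expand this norm in an orthonormal eigenbasis of the covariance operator of $\Pi\mathbb G$. Its terms are independent squared normal variables, and at least one of them has a non-zero shift. The limit thus exceeds the null critical value with probability strictly greater than the level. \qed

\end{document}
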